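# Regular Quotient Scores Need Exponentially Many Examples for Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many examples quotient scores need in Bayesian network structure learning. These scores, which include the quotient Jeffreys' score and the quotient normalized maximum likelihood (qNML), were introduced because they are both score equivalent and regular. We prove that they need exponentially many examples even to recognize that $p$ slightly biased coins are independent. The lower bound holds for qNML and for every regular quotient score built from symmetric Dirichlet priors, and regularity is what forces it. For Jeffreys' prior we find the exact threshold, $n\approx1.36\cdot2^p$. We also show that, over an exponentially wide range of $n$, this score gives almost every variable of a simple Markov chain about $\log_2n$ parents. The conditional Jeffreys' score needs only polynomially many examples on the same coins, which answers a question of Suzuki and Kawahara. Finally, we correct the quotient score so that polynomially many examples suffice, while keeping score equivalence, regularity and pruning.

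## 1 INTRODUCTION

We consider the problem of choosing a Bayesian network (BN) structure on $p$ variables by maximizing a score computed from $n$ examples, known as Bayesian network structure learning (BNSL). A score is *normal* if it has the same value on Markov equivalent structures. It is *regular* if it never rewards additional parents for a variable that its present parents already determine.

The BDeu score (Buntine, 1991; Heckerman et al., 1995) is normal but not regular (Suzuki, 2017). The conditional score based on Jeffreys' prior is regular but not normal. Quotient scores offer both properties: one assigns a probability $Q(S)$ to the data on each set $S$ of variables, and scores $X$ with parents $S$ by $Q(S\cup\{X\})/Q(S)$.

Suzuki and Kawahara (2017) proved that the quotient score based on Jeffreys' prior is regular and derived a pruning rule for it. Silander et al. (2018) proved that qNML is normal, regular and, for fixed $p$, consistent. They also observed that it need not define a distribution on data sets. Quotient scores have since been used for independence testing (Marx and Vreeken, 2019) and exact search (Huang and Suzuki, 2024).

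Suzuki and Kawahara argued that regular scores are more correct than irregular ones, and asked how the quotient and conditional scores differ in correctness. For a fixed positive distribution, the logarithms of both Jeffreys' scores agree with the MDL criterion up to bounded terms, so the usual consistency theory does not separate them. Sample size bounds for MDL (Friedman and Yakhini, 1996; Zuk et al., 2006) do not transfer either, because these terms grow with the size of the parent table.

In this paper, we show that the difference is exponential (Table 1).

Table 1: The number of examples beyond which the empty structure is selected with probability at least $1/2$, for $p$ independent coins with $P(X=1)=(1+1/p)/2$.

| Score | Normal | Regular | Examples needed |
|---|---|---|---|
| Any regular Dirichlet quotient score | yes | yes | $2^{\Omega(p)}$ (Theorem 1) |
| qNML | yes | yes | $\Omega(2^p)$ (Theorem 1) |
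| Quotient Jeffreys' | yes | yes | $(1.36\ldots+o(1))\,2^p$ (Theorem 2) |
| Conditional Jeffreys' | no | yes | $p^{O(1)}$ (Theorem 4) |
| Corrected quotient Jeffreys' | yes | yes | $p^{O(1)}$ (Theorem 5) |

The closest earlier result is due to Csiszár and Shields (2000). They showed that the Bayesian estimator of the order of a Markov chain is inconsistent for fair coin tosses. When all contexts in the sample are distinct, the score is $2^{-n}$, which exceeds the score of order zero by a factor of order $\sqrt n$. One step of our proof uses their idea of making all examples distinct. The failure that we find is much stronger. The wrong structure wins by a factor $e^{cn}$, so the failure survives biases and dependence among the variables. No score that is a probability distribution on data sets can exceed the true likelihood by such a factor, except with exponentially small probability.

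Section 2 defines the scores and compares the two based on Jeffreys' prior. Section 3 gives the lower bounds, and Section 4 gives the upper bounds and the corrected score. Section 5 states the limits of the results. The longer proofs are in the appendices.

## 2 BACKGROUND

In this section, we fix the notation and collect the elementary inequalities used later.

### 2.1 SCORES

Let $V$ be a set of $p\ge2$ binary variables, and let the $n$ examples be drawn independently from a distribution $P$. A set $S\subseteq V$ has $\sigma=\sigma(S)=2^{|S|}$ states. We write $\log$ and $\lg$ for logarithms to the bases $e$ and $2$, and measure entropy in nats. The positive constants $c$ and $C$ may change from line to line.

If $X$ has parents $\pi_G(X)$ in a directed acyclic graph $G$, then
$$Q(G)=\prod_{X\in V}Q(X|\pi_G(X)),\qquad \dim G=\sum_{X\in V}\sigma(\pi_G(X)).$$
BNSL maximizes $Q(G)$ with no limit on the number of parents. The empty graph is denoted by $G_\emptyset$.

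A *quotient score* is specified by a positive probability distribution $Q^n_k$ on $(\{0,1\}^k)^n$ for each $n$ and $k$. We let $Q(S)$ be the value of $Q^n_{|S|}$ at the observed states $s_1,\dots,s_n$ of $S$, with $Q(\emptyset)=1$, and put
$$Q(X|S)=Q(S\cup\{X\})/Q(S).$$
Every score of this form is normal, whether or not the $Q^n_k$ sum to one (Suzuki and Kawahara, 2017; Silander et al., 2018). We consider three classes.

- A *mixture score* has $Q^n_k(s_1,\dots,s_n)=\int\prod_i\theta(s_i)\,w_k(d\theta)$. The prior $w_k$ does not depend on $n$ and is invariant under permutations of the $2^k$ states.
- A *Dirichlet score* is a mixture score with $w_k=\mathrm{Dir}(a_k,\dots,a_k)$, for an arbitrary positive sequence $(a_k)$. The choice $a_k=\delta/2^k$ gives BDeu, and $a_k=1/2$ gives the quotient Jeffreys' score $Q_J$.
- The *qNML score* has $Q^n_k$ proportional to $\prod_sn_s^{n_s}$, where $n_s$ counts the occurrences of the state $s$.

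We call a mixture score *diffuse* if, for some $\rho>0$ and all large $k$, the prior $w_k$ gives mass at most $e^{-\rho2^k}$ to the distributions within total variation distance $\rho$ of the uniform one.

Let $(a)_m=a(a+1)\cdots(a+m-1)$, and define
$$F_C(r,m)=\frac{(\frac12)_r(\frac12)_{m-r}}{m!},\qquad F_J(r,m)=\frac{(\frac12)_r(\frac12)_{m-r}}{(\frac12)_m},\qquad R(\sigma)=\prod_{i=0}^{n-1}\frac{i+\sigma/2}{i+\sigma}.$$
Suppose that $X=1$ in $r_s$ of the $n_s$ examples with $S=s$. The conditional Jeffreys' score (Krichevsky and Trofimov, 1981) and the quotient Jeffreys' score are then
$$Q_C(X|S)=\prod_sF_C(r_s,n_s),\qquad Q_J(X|S)=R(\sigma)\prod_sF_J(r_s,n_s).\tag{1}$$
Given the data on $S$, the score $Q_C(X|S)$ is a probability distribution for the data on $X$.

### 2.2 REGULARITY AND PRUNING

**Definition 1** (Suzuki and Kawahara, 2017) A score is *regular* if $Q(X|S)\ge Q(X|T)$ for all $S\subseteq T\subseteq V\setminus\{X\}$ and all data in which $X$ is a function of $S$.

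The condition is imposed for all $n$ and $p$. It includes the case in which $S=\emptyset$ and $X$ is constant.

Since $F_J\le1$ and $R$ is nonincreasing, $Q_J(X|T)\le R(\sigma(S))$ for all $T\supseteq S$. The pruning rule of Suzuki and Kawahara therefore discards $S$ and its supersets once a proper subset of $S$ scores at least $R(\sigma(S))$.

### 2.3 COMPARING THE TWO JEFFREYS' SCORES

Let $M(r,m)=\max_\theta\theta^r(1-\theta)^{m-r}$, and write $\asymp$ for equality up to absolute constant factors.

**Lemma 1** We have $2^{-m}\le F_J(r,m)\le1$, $F_J\asymp M$ and $F_C\asymp M/\sqrt{m+1}$. Moreover,
$$\max\{2^{-n},(e^3n)^{-\sigma/2}\}\le R(\sigma)\le2^{-n}e^{n^2/(2\sigma)}.$$

Proof: The value $F_J$ is the product over $i=0,\dots,m-1$ of $(\ell_i+\frac12)/(i+\frac12)\le1$, where $\ell_i$ counts the earlier symbols equal to the current one. Order the symbols alternately until one kind runs out, so that $\ell_i\ge\lfloor i/2\rfloor$. The factor at $i=2j$ is then at least $1/2$, and its product with the next factor is at least $(2j+1)^2/((4j+1)(4j+3))>1/4$.

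The two relations $\asymp$ follow from Stirling's formula, which gives $\Gamma(r+\frac12)\asymp(r/e)^r$. The bounds on $R$ follow from $2^nR(\sigma)=\prod_{i<n}(1+\frac{i}{i+\sigma})$ and $-\log R(\sigma)\le\frac\sigma2\sum_{i<n}(i+\frac12)^{-1}$. ∎

Inequality (9) of (Suzuki and Kawahara, 2017) states that $Q_J\le Q_C$. This does not hold in general. If $n=2$ and $Y$ takes both values, then $Q_J(X|Y)=1/3$ and $Q_C(X|Y)=1/4$. The same example contradicts their Theorem 3, although their new pruning rule remains valid. The following bound replaces that inequality.

**Proposition 1** For all data, $Q_J(X|S)\le e^{2\sigma/3}Q_C(X|S)$.

Proof: By (1), $Q_J/Q_C$ is the ratio of the marginal likelihoods of $s_1,\dots,s_n$ under $\mathrm{Dir}(1,\dots,1)$ and $\mathrm{Dir}(\frac12,\dots,\frac12)$. It is therefore at most the supremum of the density ratio
$$\prod_s\theta(s)^{1/2}\Big/E\prod_s\theta(s)^{1/2},$$
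where $E$ refers to the second prior. The numerator is at most $\sigma^{-\sigma/2}$. By Jensen's inequality, the denominator is at least $\exp\{\frac\sigma2(\psi(\frac12)-\psi(\frac\sigma2))\}$, where $\psi$ is the digamma function. Now use $\psi(\frac\sigma2)\le\log\frac\sigma2$ and $-\psi(\frac12)-\log2=1.27\ldots<4/3$. ∎

We measure the distance from uniformity by $\chi^2(S)=\sigma\sum_sP(S=s)^2-1$. For independent coins with $P(X_j=1)=(1+b_j)/2$, we have $1+\chi^2(S)=\prod_{X_j\in S}(1+b_j^2)$. If two distributions satisfy $\sum P^2/P'\le1+\eta$, the Cauchy–Schwarz inequality gives
$$P(A)\le e^{\eta n/2}P'(A)^{1/2}\tag{2}$$
for every event $A$ concerning $n$ examples.

## 3 OVERFITTING OF REGULAR QUOTIENT SCORES

In this section, we prove the general lower bound and then describe the behavior of $Q_J$ in detail.

### 3.1 AN EXPONENTIAL LOWER BOUND

Given variables $X_1,\dots,X_K$ and $k<K$, let $G_{k,K}$ be the graph in which $X_j$ has parents $X_1,\dots,X_{j-1}$ for $k<j\le K$, with no other arcs. Its score telescopes:
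$$\frac{Q(G_{k,K})}{Q(G_\emptyset)}=\frac{Q(\{X_1,\dots,X_K\})}{Q(\{X_1,\dots,X_k\})\prod_{j=k+1}^KQ(\{X_j\})}.\tag{3}$$

Suppose that the variables are fair coins. If $2^k$ is comparable to $n$, the first factor in the denominator is exponentially smaller than the true likelihood $2^{-kn}$. This is the usual penalty for having many parameters. Regularity, however, forces the prior on a much larger table to spread out, so that the numerator is close to $2^{-Kn}$ and carries almost no penalty. The penalty then appears only in the denominator, where it acts as a reward.

**Theorem 1** Let $Q$ be a regular Dirichlet score, a regular diffuse mixture score, or qNML. There are $c,\eta,C>0$ such that, for every sufficiently large $n$, some integers $k<K\le C\lg n$ have the following property. If $\chi^2(\{X_1,\dots,X_K\})\le\eta$, then with probability at least $1-1/n$,
$$Q(G_{k,K})\ge e^{cn}\,Q(G_\emptyset).$$
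For qNML and for Dirichlet scores with constant $a_k$, one can take $K\le\lg n+C$.

Proof: See Appendix A.

Thus, on independent coins with $\sum_jb_j^2\le\log(1+\eta)$, the true structure is rejected for all large $n$ up to $2^{p/C}$. For qNML and constant $a_k$, it is rejected up to $2^{p-C}$. Prescribing an order of the variables does not help. Nor does a structure prior that charges $O(\log p)$ nats per arc, once $n/\log^2n\gg\log p$, since $G_{k,K}$ has only $O(\log^2n)$ arcs.

Regularity cannot be dropped from the theorem. BDeu is diffuse by Appendix A, but its score $Q(G)$ is a probability distribution on data sets. On independent coins, Markov's inequality and Stirling's formula bound its ratio (3) by $n^{O(K)}$ with probability at least $1-1/n$.

### 3.2 THE THRESHOLD FOR JEFFREYS' PRIOR

Let $\mu_m=E\log\{2^mF_J(B,m)\}$ with $B\sim\mathrm{Bin}(m,\frac12)$. For $\lambda>0$, define
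$$h(\lambda)=\int_0^\lambda\log\frac{t+1}{t+1/2}\,dt,\qquad g(\lambda)=\frac1\lambda\Big\{\sum_{m\ge0}e^{-\lambda}\frac{\lambda^m}{m!}\mu_m-h(\lambda)\Big\}.$$
The next lemma shows that $g(\lambda)$ is the amount per example by which $Q_J$ appears to compress pure noise when there are $\lambda$ examples per parent state.

**Lemma 2** Fix $\epsilon>0$ and a compact interval $I\subset(0,\infty)$. There is $c>0$ such that, if $n$ is large, $(X,S)$ is uniform and $n/\sigma\in I$, then with probability at least $1-e^{-cn}$,
$$\big|\log\{2^nQ_J(X|S)\}-n\,g(n/\sigma)\big|\le\epsilon n.$$

Proof: Let $\lambda=n/\sigma$. Comparing a monotone sum with its integral gives $|\log R(\sigma)+\sigma h(\lambda)|\le\log2$. It remains to control $\sum_s\xi_s$, where $\xi_s=\log\{2^{n_s}F_J(r_s,n_s)\}$.

If the number of examples is Poisson with mean $n$, the $\xi_s$ are independent, with common mean $\sum_me^{-\lambda}\lambda^m\mu_m/m!$. By Lemma 1, $0\le\xi_s\le n_s\log2$, so $Ee^{\xi_s}$ is bounded uniformly on $I$. Bernstein's inequality makes a deviation of $\epsilon n/2$ exponentially unlikely. Conditioning on exactly $n$ examples multiplies this probability by $O(\sqrt n)$. ∎

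**Lemma 3** The function $g$ has a unique zero $\lambda^*$. It is positive on $(0,\lambda^*)$ and negative on $(\lambda^*,\infty)$. Moreover, $g>0.047$ on $[\frac12,1]$.

Proof: See Appendix B.

Numerically, $\lambda^*\approx2.72$. For $n=1000$ and eleven irrelevant parents, $n\,g(n/\sigma)$ is about $49$ nats (Table 2).

Table 2: Values of $g$.

| $\lambda$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $g(\lambda)$ | 0.036 | 0.049 | 0.048 | 0.019 | −0.023 |

**Theorem 2** Let $p,n\to\infty$, and let the variables be independent coins with $\sum_jb_j^2\to0$. Fix $0<\epsilon<\lambda^*$. With probability tending to one:

1. if $n\le(\lambda^*-\epsilon)2^{p-1}$, then $G_\emptyset$ does not maximize $Q_J$;
2. if $n\ge(\lambda^*+\epsilon)2^{p-1}$, then $G_\emptyset$ is the unique maximizer of $Q_J$.

Proof: See Appendix C.

On fair coins, the pruning rule essentially saves work only when the output is wrong.

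**Corollary 1** For any number of independent fair coins, the probability that the pruning rule discards some set and that $G_\emptyset$ also maximizes $Q_J$ is $O(n^{-1/2}\log n)$.

Proof: Chernoff's bound for $B\sim\mathrm{Bin}(m,\theta)$ gives
$$\Pr\{M(B,m)\ge e^y\theta^B(1-\theta)^{m-B}\}\le2e^{-y}.\tag{4}$$
By Lemma 1, each $X$ therefore has $Q_J(X|\emptyset)<2^{-n}$, except with probability $O(n^{-1/2})$. If the rule applies to such an $X$, some parent set scores at least $R(\sigma)\ge2^{-n}$, so $G_\emptyset$ is not optimal. A union bound settles the case $p\le\lceil\lg n\rceil$. For larger $p$, apply Lemmas 2 and 3 to one variable with $\lceil\lg n\rceil$ parents. They show that $G_\emptyset$ is optimal with probability $O(n^{-1/2})$. ∎

### 3.3 DEPENDENT VARIABLES

The failure extends beyond independent data. A logarithmic number of nearly fair coins affects every variable that is hard to predict, whatever the true structure is. We call $X$ *noisy* if $H(X|V\setminus\{X\})\ge\log2-0.041$ under $P$.

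**Theorem 3** There are absolute constants $c,\eta,C>0$ for which the following holds. Let $n$ be large and $\log p\le cn/\log n$. Let $P$ be any distribution in which some set $Z$ of $\lceil\lg n\rceil$ variables has $\chi^2(Z)\le\eta$. Then, with probability at least $1-e^{-cn}$, every maximizer of $Q_J$ gives all but $C\lg n$ of the noisy variables between $\lg n-10$ and $\lg n+4$ parents.

Proof: We first show that, outside an event of exponentially small probability,
$$Q_J(X|Z)\ge2^{-n}e^{0.047n}\quad\text{for every }X\notin Z.\tag{5}$$
For a single $X$ with $(X,Z)$ uniform, this follows from Lemmas 2 and 3.

Next, let $Z$ be uniform and $P(X|Z)$ arbitrary. The function $F_J(r,m)$ is symmetric about $r=m/2$. It is nondecreasing in $|r-m/2|$, because $F_J(r+1,m)/F_J(r,m)=(r+\frac12)/(m-r-\frac12)$. For $B\sim\mathrm{Bin}(m,\theta)$ and $1\le j\le m/2$,
$$\frac{d}{d\theta}\Pr\{j\le B\le m-j\}=m\binom{m-1}{j-1}\{\theta(1-\theta)\}^{j-1}\{(1-\theta)^{m-2j+1}-\theta^{m-2j+1}\}.$$
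Hence $F_J(B,m)$ is stochastically smallest at $\theta=1/2$. The factors in (1) are independent given the data on $Z$, so the probability bound persists. Inequality (2), with $P'$ the uniform distribution on $Z$ times $P(X|Z)$, extends it to $\chi^2(Z)\le\eta$ for small $\eta$. A union bound over $X$ gives (5).

We next show that, outside another such event, every noisy $X$ satisfies
$$Q_J(X|S)\le2^{-n}e^{0.044n}\quad\text{whenever }\sigma\le n/1000\text{ or }\sigma\ge12n.\tag{6}$$
For $\sigma\ge12n$, this follows from Lemma 1. For $\sigma\le n/1000$, put $L_S=\prod_iP(x_i|s_i)$. Markov's inequality gives $Q_C(X|S)\le e^{0.001n}L_S$, except with probability $e^{-0.001n}$.

The variable $Y=-\log P(X|S)$ is nonnegative and has $EY^2<2$, so $Ee^{-tY}\le e^{-tH(X|S)+t^2}$ for $t\ge0$. Consequently $L_S\le e^{-nH(X|S)+0.001n}$, except with exponentially small probability. Since $H(X|S)\ge\log2-0.041$, Proposition 1 gives (6) for this pair $(X,S)$. There are at most $p^{1+\lg n}$ such pairs, so the condition on $p$ permits a union bound.

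Finally, let $G$ be optimal, and suppose that $N$ noisy variables outside $Z$ have parent sets in the range (6). Give these variables the parent set $Z$, and remove all parents of the variables in $Z$. The new graph is acyclic. Each of the $N$ variables gains a factor of at least $e^{0.003n}$, and by Lemma 1 each variable in $Z$ loses a factor of at most $4^n$. Optimality gives $N=O(\lg n)$. ∎

For example, consider the stationary binary Markov chain in which each variable repeats its predecessor with probability $0.6$. Every variable is noisy, because its mutual information with its neighbors is at most $2(0.6\log1.2+0.4\log0.8)<0.041$. Let $Z$ consist of $k=\lceil\lg n\rceil$ variables at spacing $\ell=\lceil\lg k\rceil$. Then $1+\chi^2(Z)=(1+0.04^\ell)^{k-1}\to1$. Therefore, as $p\to\infty$ with
$$(\lg p)^2\le n\le2^{p/(2\lg p)},$$
the selected structure has at least $(1-o(1))\,p\lg n$ arcs and $\Omega(pn)$ parameters, with probability tending to one. The true structure has $p-1$ arcs.

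## 4 SCORES THAT NEED POLYNOMIALLY MANY EXAMPLES

In this section, we show that the conditional score avoids this failure, and we modify the quotient score so that it does too.

### 4.1 THE CONDITIONAL SCORE

Let $P$ be given by a BN whose conditional probabilities lie in $[\tau,1-\tau]$, where $\tau>0$. Let $X$ have parent set $T$ with $|T|\le d$, and let $W\supseteq T$ be a set of nondescendants of $X$. For $0<\epsilon<1$, consider two conditions:

- (A) $H(X|S)\ge H(X|T)+\epsilon$ for every $S\subseteq W$ that does not contain $T$;
- (B) $|P(X=1|T=t)-\frac12|\ge\epsilon$ for every state $t$.

Condition (A) makes the true parents detectable. Condition (B) excludes the exactly fair case found by Csiszár and Shields (2000).

**Theorem 4** There is $C=C(d,\tau)$ such that, if (A) and (B) hold and $n\ge(2p/\epsilon)^C$, then $T$ is the unique maximizer of $Q_C(X|S)$ over all $S\subseteq W$ with probability at least $1-n^{-1/10}$.

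Proof: See Appendix D.

For independent coins with $b_j=1/p$, apply the theorem to each $X$ with $T=\emptyset$, $W=V\setminus\{X\}$, $\tau=1/4$ and $\epsilon=1/(2p)$. Then $Q_C$ selects $G_\emptyset$ from all structures with $p^{O(1)}$ examples, whereas Theorems 1 and 2 apply to the same coins. Theorem 4 also recovers any sparse network that satisfies its conditions, given a topological order.

### 4.2 A CORRECTED QUOTIENT SCORE

Define $\tilde Q(S)=e^{1-\sigma(S)}Q_J(S)$. By Proposition 1,
$$\tilde Q(X|S)=e^{-\sigma}Q_J(X|S)\le e^{-\sigma/3}Q_C(X|S).\tag{7}$$
The correction charges one nat per parameter. Penalties proportional to the dimension are standard in model selection (Birgé and Massart, 2007). Here this order is necessary: by Lemmas 2 and 3, a factor $e^{-o(\sigma)}$ would leave the failure at $\sigma\asymp n$ in place.

**Theorem 5** The score $\tilde Q$ has the following properties.

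1. It is normal and regular, and $\sup_{T\supseteq S}\tilde Q(X|T)\le e^{-\sigma(S)}R(\sigma(S))$. On every data set, this bound prunes all $S$ with $|S|>\lg(n+1)$.
2. Theorem 4 holds for $\tilde Q$, without condition (B).
3. If $P$ is any distribution that factorizes according to $G_0$ and $n\ge2$, then with probability at least $1-1/n$ every maximizer $G$ of $\tilde Q$ satisfies $\dim G=O(\dim G_0\log n+p\log^2p)$.

Proof: Normality follows from the quotient form. The function $e^{-\sigma}R(\sigma)$ is decreasing. It bounds $\tilde Q(X|S)$, with equality when $S$ determines $X$, which gives regularity and the pruning bound. For $\sigma>n+1$, the bound is less than $e^{-1}2^{-n}R(1)\le\tilde Q(X|\emptyset)$. This proves part 1. Part 2 is proved in Appendix D.

For part 3, let $L$ be the true likelihood of the data. Lemma 1 gives $\tilde Q(G_0)\ge L(C\sqrt n)^{-\dim G_0}$. Each $Q_C(G)$ is a probability distribution on data sets. By (7) and Markov's inequality, with probability at least $1-1/n$,
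$$\sum_Ge^{\dim G/6}\tilde Q(G)\le nL\sum_Ge^{-\dim G/6}\le nL\Big(\sum_{k\ge0}p^ke^{-2^k/6}\Big)^p=nL\,e^{O(p\log^2p)}.$$
A maximizer has $\tilde Q(G)\ge\tilde Q(G_0)$, and the claim follows. ∎

On the Markov chain of Section 3.3, the correction reduces the number of selected parameters from $\Omega(pn)$ to $O(p\log n+p\log^2p)$.

## 5 CONCLUDING REMARKS

We have shown that the quotient and conditional Jeffreys' scores differ exponentially in the number of examples they need. The same failure affects qNML, and no choice of symmetric Dirichlet hyperparameters removes it while preserving regularity. Regularity and consistency for fixed $p$ therefore do not ensure correctness when $2^p$ is much larger than $n$, which is the usual setting for branch and bound. Charging one nat per parameter removes the failure and strengthens the pruning rule.

The results have several limits. We treated only binary variables. The lower bounds require about $\log n$ variables that are jointly close to uniform, and they concern searches that allow about $\log n$ parents. We have not optimized the exponent in Theorem 4. It remains open whether a regular mixture score that is not diffuse can learn with polynomially many examples.

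## APPENDIX A: PROOF OF THEOREM 1

*Step 1: consequences of regularity.* For a mixture score, let $\kappa_k$ be the probability under $Q^2_k$ that the two examples coincide. Then $\kappa_0=1$ and $\kappa_k=E\sum_s\theta(s)^2\ge2^{-k}$. Positivity gives $\kappa_1<1$.

On two identical examples, every set determines $X$, and $Q(X|S)=\kappa_{k+1}/(2\kappa_k)$ for $|S|=k$. Regularity makes these ratios nonincreasing in $k$. No ratio $\kappa_{k+1}/\kappa_k$ can be less than $1/2$, since $\kappa_k$ would then eventually fall below $2^{-k}$. Hence, for $k\ge1$,
$$\kappa_k\le\kappa_1^k,\qquad2^k\kappa_k\ge2\kappa_1.\tag{8}$$

*Step 2: regular Dirichlet scores are diffuse.* Here $\kappa_k=(a_k+1)/(2^ka_k+1)$. By (8),
$$1+\frac1{a_k}>2^k\kappa_k\ge1+\frac1{2a_1+1},$$
so $(a_k)$ is bounded. We show that every bounded sequence gives a diffuse score.

Divide the $\sigma=2^k$ states into pairs $\{s,s'\}$. The ratios $\theta(s)/(\theta(s)+\theta(s'))$ are independent $\mathrm{Beta}(a_k,a_k)$ variables. The probability that such a variable lies outside $[\frac14,\frac34]$ is positive and continuous in $a_k$, and it tends to one as $a_k\to0$. It is therefore at least some $q>0$ for all $k$.

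Put $\rho=q/16$. If $\theta$ is within distance $\rho$ of the uniform distribution, at most $4\rho\sigma$ coordinates lie outside $[\frac1{2\sigma},\frac3{2\sigma}]$. Then at most $q\sigma/4$ of the $\sigma/2$ ratios lie outside $[\frac14,\frac34]$. By Chernoff's bound, this has probability at most $e^{-\rho\sigma}$.

*Step 3: the denominator of (3).* Let $U$ denote the uniform distribution on data sets. We find $k=\lg n+O(1)$ and $\gamma>0$ such that, for large $n$,
$$\sum\sqrt{Q^n_k\,U}\le e^{-2\gamma n},\tag{9}$$
where the sum is over all data on $k$ variables. Put $\sigma=2^k$.

For a diffuse score, choose $k$ with $\rho^2n/8<\sigma\le\rho^2n/4$. Under any $\theta$, the empirical distribution is at distance at least $\rho/2$ from $\theta$ with probability at most $2^\sigma e^{-n\rho^2/2}\le e^{-n\rho^2/4}$. This is Hoeffding's inequality applied to each set of states. Let $A$ be the event that the empirical distribution is within $\rho/2$ of the uniform one. Then
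$$U(A^c)\le e^{-n\rho^2/4},\qquad Q^n_k(A)\le e^{-\rho\sigma}+e^{-n\rho^2/4}.$$
The left side of (9) is at most $Q^n_k(A)^{1/2}+U(A^c)^{1/2}$, which proves (9) in this case.

For qNML, let $\ell_i$ count the examples before the $i$th that equal $s_i$. Then $Q^n_k=\sigma^{-n}\Phi/E_U\Phi$, where $\Phi=\prod_if(\ell_i)$ and $f(j)=(j+1)^{j+1}/j^j$. We have $f(0)=1$, $f(1)=4$, and $\frac94(j+1)\le f(j)\le e(j+1)$ for $j\ge2$. Therefore
$$1+\tfrac94j\le f(j)\le\min\{(1+j)^2,\,1+5j\}.$$
Conditioning on one example at a time shows that, for $t\ge0$,
$$E_U\prod_{i=1}^n(1+t\ell_i)=\prod_{i=0}^{n-1}(1+ti/\sigma).\tag{10}$$
Choose $k$ with $8n\le\sigma<16n$. The square of the left side of (9) is
$$\frac{(E_U\sqrt\Phi)^2}{E_U\Phi}\le\prod_{i<n}\frac{(1+i/\sigma)^2}{1+9i/(4\sigma)}\le\prod_{i<n}\Big(1-\frac{i}{11\sigma}\Big),$$
which proves (9) for qNML.

Under $U$, inequality (9) and Markov's inequality give $Q(\{X_1,\dots,X_k\})\le e^{-\gamma n}2^{-kn}$, except with probability $e^{-\gamma n}$. For any $K>k$, Markov's inequality also gives $\prod_{j=k+1}^KQ(\{X_j\})\le e^{\gamma n/3}2^{-(K-k)n}$, except with probability $e^{-\gamma n/3}$. Take $\eta=\min\{1,\gamma/6\}$. By (2), the denominator of (3) is at most $e^{-2\gamma n/3}2^{-Kn}$ under $P$, except with exponentially small probability.

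*Step 4: the numerator of (3).* It remains to choose $K>k$ so that the numerator is at least $e^{-\gamma n/3}2^{-Kn}$.

For a regular mixture score, take $K=O(\log n)$ with $n^2\kappa_1^K\le1$ and $2^K\ge n^4$. By (8), $Q^n_K$ gives mass at least $1/2$ to the sequences of $n$ distinct states. By symmetry, these sequences all have the same mass, which is thus at least $2^{-Kn}/2$. Under $P$, the examples fail to be distinct with probability at most $\binom n2(1+\eta)2^{-K}\le n^{-2}$.

For constant $a_k=a$, we have
$$Q^n_K=2^{-Kn}\prod_{i=1}^n(1+\ell_i/a)\Big/\prod_{i=0}^{n-1}\big(1+i/(a2^K)\big).$$
For qNML, we have $\Phi\ge1$, and (10) with $t=5$ bounds $E_U\Phi$. In both cases $Q^n_K\ge2^{-Kn}e^{-Cn^2/2^K}$ on all data, so $K=\lg n+O(1)$ suffices. ∎

## APPENDIX B: PROOF OF LEMMA 3

Let $\varphi(\lambda)=\lambda g(\lambda)$, so that $\varphi(0)=0$. Adding one fair symbol to $m$ others shows that
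$$\Delta_m:=\mu_{m+1}-\mu_m=E\log\frac{2B+1}{m+1/2},\qquad B\sim\mathrm{Bin}(m,\tfrac12).$$
In particular, $\Delta_0=\log2$ and $\Delta_1=\frac12\log\frac43$.

Write $2B+1=(m+1)(1+Y)$. The variable $Y$ is symmetric with variance $m/(m+1)^2$, so $E\log(1+Y)=\frac12E\log(1-Y^2)\le-m/(2(m+1)^2)$. Therefore
$$\Delta_m\le\frac1{2m+1}-\frac m{2(m+1)^2}=\frac{3m+2}{(4m+2)(m+1)^2}.$$
It follows that $(\mu_m)$ is bounded above. Since $h(\lambda)\to\infty$, we have $\varphi(\lambda)\to-\infty$. It also follows that $\Delta_{m+2}\le0.8/(m+3)^2\le0.1/(m+1)$ for $m\ge0$.

Now put
$$u(\lambda)=e^\lambda\varphi'(\lambda)=\sum_m\Delta_m\frac{\lambda^m}{m!}-e^\lambda h'(\lambda).$$
Then $u(0)=0$ and $u'(0)=\Delta_1+1-\log2>0$. Let $N$ be Poisson with mean $\lambda$. Since $h'(\lambda)=\int_{\lambda+1/2}^{\lambda+1}dy/y$,
$$e^{-\lambda}u''(\lambda)=E\Delta_{N+2}-\int_{\lambda+1/2}^{\lambda+1}\frac{y^2-2y+2}{y^3}\,dy.$$
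The first term is at most $0.1(1-e^{-\lambda})/\lambda\le0.2/(\lambda+1)$. The integral is at least $0.25/(\lambda+1)$, because $y^2-2y+2\ge y^2/2$. Thus $u$ is strictly concave. Hence $\varphi$ first increases strictly and then decreases strictly to $-\infty$, which proves the claims about $\lambda^*$.

For $\gamma>0$, the function $u-\gamma e^\lambda$ is concave and negative at zero. So $\varphi(\lambda)-\gamma\lambda$ decreases from zero, possibly increases, and then decreases. The set $\{g>\gamma\}$ is therefore an interval, and it suffices to check $\lambda=1/2$ and $\lambda=1$.

All $\mu_m$ are nonnegative by Lemma 1. Direct evaluation shows that $\mu_1,\dots,\mu_6$ exceed
$$0.6931,\quad0.8369,\quad0.8723,\quad0.8783,\quad0.8762,\quad0.8724,$$
respectively. Also $h(\lambda)=(\lambda+1)\log(\lambda+1)-(\lambda+\frac12)\log(\lambda+\frac12)-\frac12\log2$, so $h(\frac12)<0.2617$ and $h(1)<0.4316$. These values give $g(\frac12)>0.048$ and $g(1)>0.047$. ∎

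## APPENDIX C: PROOF OF THEOREM 2

We apply Markov's inequality to the square root of a likelihood ratio, as in (Barron and Cover, 1991). For $B\sim\mathrm{Bin}(m,\theta)$, let
$$\beta(m,\theta)=E\Big\{\frac{F_C(B,m)}{\theta^B(1-\theta)^{m-B}}\Big\}^{1/2}.$$
Integrating (4) shows that the same expectation with $M$ in place of $F_C$ is at most $3$. By Lemma 1, there is an absolute constant $C_1\ge1$ such that
$$\beta(m,\theta)^4\le C_1/(m+1).\tag{11}$$

*Part 1.* Take the least $k$ with $n/2^k\le\lambda^*-\epsilon$. Then $k\le p-1$, and for large $n$ we have $n/2^k\in[(\lambda^*-\epsilon)/2,\lambda^*-\epsilon]$. On this interval, $g\ge3\delta$ for some $\delta>0$.

Fix $X$ and a set $S$ of $k$ other variables. For fair coins, Lemma 2 and Markov's inequality give
$$Q_J(X|S)\ge2^{-n}e^{2\delta n},\qquad Q_J(X|\emptyset)\le2^{-n}e^{\delta n},$$
except with exponentially small probability. Since $\chi^2(V)\to0$, inequality (2) transfers this to $P$.

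*Part 2.* It suffices to show that $Q_J(X|S)<Q_J(X|\emptyset)$ for all pairs with $S\ne\emptyset$. Here $p=O(\log n)$, there are $O(n\log n)$ pairs, and each has $n/\sigma\ge\lambda^*+\epsilon$.

Let $L$ be the true likelihood of the data on $X$. By Lemma 1, $Q_J(X|\emptyset)\ge c\max\{L,2^{-n}\}/\sqrt n$. Condition on the data on $S$ and apply Proposition 1, Markov's inequality and (11). This gives
$$\Pr\{Q_J(X|S)\ge Q_J(X|\emptyset)\}\le Cn^{1/4}e^{\sigma/3}C_1^{\sigma/4}\,E\prod_s(n_s+1)^{-1/4}.$$
The multinomial theorem gives
$$E\prod_s(n_s+1)^{-1}\le\frac{n!}{(n+\sigma)!\prod_sP(s)}\le\Big(\frac{2\sigma}n\Big)^\sigma,$$
because $\prod_sP(s)=\sigma^{-\sigma}\prod_{X_j\in S}(1-b_j^2)^{\sigma/2}\ge(2\sigma)^{-\sigma}$ for large $p$. By Jensen's inequality, there is an absolute constant $C_2$ such that
$$\Pr\{Q_J(X|S)\ge Q_J(X|\emptyset)\}\le n^{1/4}(C_2\sigma/n)^{\sigma/4}.\tag{12}$$

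We distinguish three ranges.

- If $C_2\sigma\le n^{1/4}$, then (12) is at most $n^{-\sigma/16}$. There are at most $p^{k+1}\le p^\sigma$ pairs with $|S|=k$. Their total contribution is at most $\sum_{k\ge1}(pn^{-1/16})^{2^k}\to0$.
- If $n^{1/4}<C_2\sigma\le n/e$, then (12) is at most $n^{1/4}\exp\{-n^{1/4}/(4C_2)\}$. This remains negligible after summing over all pairs.
- Otherwise, $n/\sigma$ lies in $[\lambda^*+\epsilon,eC_2]$, where $g\le-2\delta$ for some $\delta>0$. Lemma 2 and (2) give $Q_J(X|S)\le2^{-n}e^{-\delta n}<Q_J(X|\emptyset)$, except with exponentially small probability.

A union bound completes the proof. ∎

## APPENDIX D: PROOFS OF THEOREM 4 AND PART 2 OF THEOREM 5

Let $Q$ be $Q_C$ or $\tilde Q$, and put $L_S=\prod_iP(x_i|s_i)$. In both cases $Q\le Q_C$, and Lemma 1 gives an absolute constant $C_0\ge1$ with
$$Q(X|T)\ge L_T\,(C_0\sqrt n)^{-\sigma(T)}.\tag{13}$$
We take the exponent $C(d,\tau)$ large enough for each estimate below.

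*Sets that do not contain $T$.* Markov's inequality gives $Q(X|S)\le e^{\epsilon n/4}L_S$, except with probability $e^{-\epsilon n/4}$. For $S\subseteq W$, each $P(x|s)$ is an average of values $P(x|t)$, so it is at least $\tau$. By (A) and Hoeffding's inequality, $L_S\le e^{-\epsilon n/2}L_T$, except with probability $e^{-c(\tau)\epsilon^2n}$. By (13), all these sets score less than $T$, except with probability $2^{p+1}e^{-c(\tau)\epsilon^2n}$.

*Proper supersets of $T$.* Condition on the data on $W$, and let $\theta_s=P(X=1|S=s)$. Then
$$E\{Q(X|S)/L_T\}^{1/2}\le\prod_s\beta_s,$$
where $\beta_s=\beta(n_s,\theta_s)$ for $Q_C$, and $\beta_s=e^{-1/6}\beta(n_s,\theta_s)$ for $\tilde Q$ by (7).

The quantity $\beta(m,\theta)$ is the Hellinger affinity of two distributions on $\{0,1\}^m$. It is at most one and does not decrease under marginalization. Under (B), for $m\ge1$,
$$\beta(m,\theta_s)^2\le\beta(1,\theta_s)^2=\tfrac12+\sqrt{\theta_s(1-\theta_s)}\le1-\epsilon^2.$$
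Hence $\beta_s^{-4}\ge1+\epsilon^2/2$ when $n_s\ge1$. For $\tilde Q$ this holds without (B), since $e^{2/3}>3/2$. Use this bound when $1\le n_s\le2C_1$, and use (11) when $n_s>2C_1$. In all cases,
$$\beta_s^{-4}\ge1+\zeta n_s,\qquad\zeta=\epsilon^2/(4C_1).\tag{14}$$

Let $k_0=d+\lceil\lg p\rceil$. Sampling in topological order shows that each state of a set of at most $k_0$ variables has probability at least $\tau^{k_0}$. By Chernoff's bound, all such states of subsets of $W$ occur at least $n\tau^{k_0}/2$ times, except with probability $3^pe^{-n\tau^{k_0}/8}$. Assume that they do. Our choice of exponent ensures that $\zeta n\tau^{k_0}/2\ge n^{3/4}$.

Given $S$, choose $S'$ with $T\subsetneq S'\subseteq S$ and $|S'|=\min\{|S|,k_0\}$. Put $\sigma'=\sigma(S')$, so that $\sigma'\ge2\sigma(T)$. Group the states of $S$ by their restrictions to $S'$. Since $\prod(1+y_i)\ge1+\sum y_i$ for $y_i\ge0$, inequality (14) gives $\prod_s\beta_s\le n^{-3\sigma'/16}$. By (13) and Markov's inequality,
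$$\Pr\{Q(X|S)\ge Q(X|T)\}\le(C_0\sqrt n)^{\sigma'/4}n^{-3\sigma'/16}=(C_0^{1/4}n^{-1/16})^{\sigma'}.$$

At most $p^{\sigma'}$ sets $S$ give any one value of $\sigma'$. When $|S'|=k_0$, this holds because $\sigma'\ge p$. The union bound is therefore
$$\sum_{j\ge1}\big(C_0^{1/4}pn^{-1/16}\big)^{2^j}=O(p^2n^{-1/8}).$$
For $n\ge(2p/\epsilon)^{C(d,\tau)}$, the failure probabilities add up to at most $n^{-1/10}$. ∎
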